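\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Pro}{\mathbb P}
\newcommand{\SSS}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\theoremstyle{definition}
\newtheorem{rmkalpha}{Remark}
\renewcommand{\thermkalpha}{\Alph{rmkalpha}}
\allowdisplaybreaks

\begin{document}

\title{\bf The minimal spherical dispersion at and near one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We show that the minimal dispersion of $n$ points on the sphere $\SSS^d$, $d\ge2$, with respect to intersections of two caps is exactly $1/2$ whenever $8\sqrt d+2\le n\le d+1+c\sqrt{d/\log d}$, where $c>0$ is an absolute constant. We also find the sharp exponents on both sides of this plateau. As $d\to\infty$, the minimal dispersion is $1-\exp(-(\pi^2/8+o(1))\,d/n^2)$ if $1\ll n\ll\sqrt d$, and it is $1/2-\exp(-(1+o(1))\,d/(n-d))$ if $\sqrt d\ll n-d\ll d$. In particular, its inverse $N(\varepsilon,d)$ has order $\sqrt d$ for fixed $\varepsilon\in(1/2,1)$, whereas $N(1/2,d)=d+d^{1/2+o(1)}$.
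\end{abstract}

\section{Introduction and main results}

This paper concerns the minimal spherical dispersion when the number of points is not much larger than the dimension. Let $d\ge2$, let $\SSS^d\subseteq\R^{d+1}$ be the Euclidean unit sphere, and let $\pi_d$ be its normalized surface measure. For $u\in\SSS^d$ and $t\in[-1,1]$ we write
\[
C(u,t):=\{x\in\SSS^d:\ip xu>t\},\qquad V_d(t):=\pi_d(C(u,t)).
\]
Following Prochno and Rudolf \cite{PR}, we call an intersection $C(u,s)\cap C(v,t)$ of two caps a \emph{slice}. The dispersion $\disp(\mathcal P;d)$ of a finite set $\mathcal P\subseteq\SSS^d$ is the supremum of the measures of the slices disjoint from $\mathcal P$. The minimal spherical dispersion and its inverse are
\[
\disp^*(n,d):=\inf_{|\mathcal P|=n}\disp(\mathcal P;d),\qquad
N(\varepsilon,d):=\min\{n\in\N:\disp^*(n,d)<\varepsilon\}.
\]
Clearly $\disp^*(n,d)$ is non-increasing in $n$.

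Spherical dispersion goes back to Rote and Tichy \cite{RT}, who worked with the smaller family of intersections of two hemispheres. For general slices, Prochno and Rudolf proved an upper bound of order $\frac dn\log\frac nd$ for $n\ge32d$, and a lower bound which starts as a staircase:
\begin{equation}\label{eq:stair}
\disp^*(n,d)\ge\begin{cases}1/2&:n\le d+1,\\ 1/4&:d+1<n\le 2d+1.\end{cases}
\end{equation}
Litvak, Sonnleitner, and Szczepanski \cite{LSS}, who call these test sets lenses, gave a short proof of $\disp^*(n,d)\le 24(d+1)\log(n)/n$ for $n\ge d+2$. They also studied the minimal dispersion for single caps, which is a lower bound for $\disp^*(n,d)$. It equals $1/2$ for $2\le n\le d+1$ and falls to $1/2-(1+o(1))/\sqrt{2\pi d}$ at $n=d+2$. Neither of the two upper bounds for slices gives any information in the range of \eqref{eq:stair}.

We ask whether the first step of the staircase is the true value, where this step begins and ends, and how the dispersion leaves it. The step turns out to be exact on almost all of its length. However, it begins only at about $\sqrt d$ points, and it extends well beyond $d+1$.

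\begin{thmalpha}[The plateau]\label{thm:A}
There are absolute constants $c_1,c_2>0$ such that, for all $d\ge2$ and $n\in\N$,
\[
\disp^*(n,d)\ \begin{cases}
>1/2&: n\le\frac12\sqrt d,\\
=1/2&: 8\sqrt d+2\le n\le d+1+c_1\sqrt{d/\log d},\\
<1/2&: n\ge d+c_2\sqrt d.
\end{cases}
\]
\end{thmalpha}

The drop to $1/4$ suggested by \eqref{eq:stair} does not occur. The dispersion leaves the value $1/2$ more slowly than any power of $(n-d)/d$, and we can identify the exponent.

\begin{thmalpha}[After the plateau]\label{thm:B}
For every $\delta\in(0,1)$ there is $A=A(\delta)\ge1$ such that, whenever $A\sqrt d\le n-d\le d/A$,
\[
\exp\Big(-(1+\delta)\frac d{n-d}\Big)\le\frac12-\disp^*(n,d)\le\exp\Big(-(1-\delta)\frac d{n-d}\Big).
\]
\end{thmalpha}

The other side of the plateau is simpler. It is governed by the zone theorem of Jiang and Polyanskii \cite{JP}.

\begin{thmalpha}[Before the plateau]\label{thm:C}
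Let $d\ge2$. For odd $n$,
\[
V_d\Big(\sin\frac\pi{2n}\Big)\le1-\disp^*(n,d)\le2V_d\Big(\sin\frac\pi{2n}\Big),
\]
and the second inequality holds for all $n\in\N$. If $n\to\infty$ and $n/\sqrt d\to0$, then
\[
1-\disp^*(n,d)=\exp\Big(-\Big(\frac{\pi^2}8+o(1)\Big)\frac d{n^2}\Big).
\]
\end{thmalpha}

\begin{rmkalpha}\label{rem:A}
For the inverse, these results describe a phase transition at $\varepsilon=1/2$. If $\varepsilon\in(1/2,1)$, then
\[
\sqrt{\frac d{2\log(2/(1-\varepsilon))}}\le N(\varepsilon,d)\le8\sqrt d+2 .
\]
At the critical value,
\[
d+c_1\sqrt{d/\log d}\le N(1/2,d)\le d+c_2\sqrt d+1 .
\]
Below it, the lower and the upper limit of $N(1/2-\eta,d)/d$ as $d\to\infty$ are both of the form
\[
1+\frac{1+o(1)}{\log(1/\eta)}\qquad(\eta\downarrow0).
\]
Thus the linear growth in $d$ found in \cite{PR} holds for a fixed $\varepsilon\in(0,1)$ precisely when $\varepsilon\le1/2$. For boxes in the cube there is a transition of a similar kind at $\varepsilon=1/4$, see \cite{S,M}.
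\end{rmkalpha}

Let us describe the arguments. A regular polygon with about $8\sqrt d$ vertices on a great circle forces every empty slice of measure close to $1/2$ to be close to a hemisphere. The question is then how many points of a hemisphere the second cap can remove, and at what cost. For $n=d+m$, the hyperplane argument of \cite{PR} gives an open hemisphere containing at most $m/2$ points. By restricted invertibility \cite{SS}, we can choose it so that a cap of measure $e^{-(1-o(1))d/m}$ covers these points.

For the matching construction, recall Gale's lemma \cite{G}: there are $d+m$ points on $\SSS^d$ with at least $\lfloor m/2\rfloor$ of them in each open hemisphere. We need a version in which the points form an almost tight frame and the count survives a small shrinking of the hemisphere. Gale's lemma is dual to the existence of neighborly polytopes, for which random constructions lose a factor of order $\log(d/m)$, see \cite{DT}. We avoid this loss by composing a Gaussian matrix with an operator built from splines. The idea of testing a random matrix only on a family of low-dimensional subspaces is taken from compressed sensing, see for instance \cite{BCDH}.

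On the plateau no loss of measure is allowed at all. There we enlarge the hemisphere by more than the second cap removes. The direction of the second cap comes from a version of Bang's lemma \cite{B} for submodular functions. Related extensions of Bang's extremal argument, in which one vector is selected from each of several sets, are due to Kadets \cite{K} and Ambrus \cite{A}.

\begin{rmkalpha}
Theorem~\ref{thm:A} determines $N(1/2,d)-d$ only up to a factor of order $\sqrt{\log d}$. We expect the true order to be $\sqrt d$, but have not proved this. Our results do not address the logarithmic gap in the known bounds on $N(\varepsilon,d)$ as $\varepsilon\to0$.
\end{rmkalpha}

All proofs are in Section~\ref{sec:proofs}. We treat points on a great circle and Theorem~\ref{thm:C} first, then the two bounds in Theorem~\ref{thm:B}, and finally Theorem~\ref{thm:A} and Remark~\ref{rem:A}.

\section{Proofs of the main results}\label{sec:proofs}

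We write $[n]:=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and the operator norm, $e_i$ for the standard basis vectors, $z^+$ for the positive part of $z$, and $P_E$ for the orthogonal projection onto a subspace $E$.

Three standard facts about $\pi_d$ will be used. First, for $u\in\SSS^d$ the coordinate $\ip xu$ has density
\begin{equation}\label{eq:one}
\kappa_d(1-t^2)^{(d-2)/2}\quad\text{on }[-1,1],\qquad\sqrt{\frac{d-1}{2\pi}}\le\kappa_d\le\sqrt{\frac d{2\pi}},
\end{equation}
see \cite[Section 2.1]{LSS}. Second, the projection of $x$ onto a two-dimensional subspace has density
\begin{equation}\label{eq:two}
\frac{d-1}{2\pi}\,(1-\|\xi\|^2)^{(d-3)/2}
\end{equation}
on the unit disc. Third (see \cite{T}),
\begin{equation}\label{eq:cap}
V_d(t)\le e^{-dt^2/2},\qquad t\in[0,1].
\end{equation}

\subsection{Points on a great circle}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Put $t_n:=\sin(\pi/(2n))$. The zone theorem \cite{JP}, for zones of equal width, says that for any $x_1,\dots,x_n\in\SSS^d$ there is $w\in\SSS^d$ with $|\ip{x_i}w|\ge t_n$ for all $i$. The slice $C(w,-t_n)\cap C(-w,-t_n)$ is then empty and has measure $1-2V_d(t_n)$. This is the second inequality.

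The first inequality is trivial for $n=1$. For odd $n\ge3$, take the vertices of a regular $n$-gon on a great circle. The complement of an empty slice is a union of two closed caps. One of them, say $\{x:\ip xw\ge t\}$, contains at least $(n+1)/2$ vertices. If $t>0$, this cap meets the circle in an arc of length at most $2\arccos t$, while an arc containing $(n+1)/2$ vertices has length at least $\pi-\pi/n$. So in any case $t\le t_n$, and the slice has measure at most $1-V_d(t_n)$.

If $t\to0$ and $dt^2\to\infty$, then $V_d(t)=\exp(-(1+o(1))dt^2/2)$. This follows from \eqref{eq:cap} and from integrating \eqref{eq:one} over $[t,t+d^{-1/2}]$. Together with monotonicity in $n$, it gives the last assertion.
\end{proof}

Polygons with an even number of vertices have the following stability property.

\begin{lemma}\label{lem:polygon}
Let $q$ be the smallest even integer with $q\ge8\sqrt d$, and let $\mathcal Q$ be the vertex set of a regular $q$-gon on a great circle. If the slice $L=C(u,s)\cap C(v,t)$, where $s\ge t$, is disjoint from $\mathcal Q$, then
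\[
\frac12-\pi_d(L)\ge\frac1{100}\,\pi_d\big(C(u,0)\setminus L\big).
\]
In particular, $\disp^*(n,d)\le1/2$ for all $n\ge q$.
\end{lemma}

\begin{proof}
If $s\ge0$, then $L\subseteq C(u,0)$ and the claim is clear. Let $t\le s<0$, and let $\theta$ be the angle between $u$ and $v$. Some point of the great circle is orthogonal to $u-v$. Hence there is $p\in\mathcal Q$ with
\[
|\ip p{u-v}|\le\frac\pi q\,\|u-v\|\le\frac{\pi\theta}q .
\]
Since $\mathcal Q=-\mathcal Q$, we may assume $\ip pu\ge0$. Then $p\notin L$ gives $\ip pv\le t$. Consequently $-p\in C(v,t)$, and $-p\notin L$ gives $\ip pu\ge|s|$. Therefore $|s|+|t|\le\pi\theta/q$.

The slice $L$ is covered by $C(u,0)\cap C(v,0)$ and the two bands $\{s<\ip xu\le0\}$ and $\{t<\ip xv\le0\}$. By \eqref{eq:one},
\[
\pi_d(L)\le\frac12-\frac\theta{2\pi}+\sqrt{\frac d{2\pi}}\,\frac{\pi\theta}{q}
\le\frac12-\Big(1-\frac{\pi\sqrt{2\pi}}8\Big)\frac\theta{2\pi}\le\frac12-\frac1{100}\cdot\frac\theta{2\pi}.
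\]
Finally, $C(u,0)\setminus L$ is contained in $C(u,0)\setminus C(v,0)$, which has measure $\theta/(2\pi)$.
\end{proof}

\subsection{The dispersion after the plateau}

\subsubsection{The lower bound on the dispersion in Theorem~\ref{thm:B}}

We use the restricted invertibility theorem in the form of Spielman and Srivastava \cite[Theorem~2]{SS}. Here $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem:RI}
Let $X\ne0$ be a matrix with $n$ columns and let $\delta\in(0,1)$. There is $Q\subseteq[n]$ with $|Q|\ge\lfloor\delta^2\|X\|_F^2/\|X\|^2\rfloor$ such that $\|Xc\|^2\ge(1-\delta)^2n^{-1}\|X\|_F^2\,\|c\|^2$ for all $c\in\R^n$ supported on $Q$.
\end{lemma}

\begin{lemma}\label{lem:select}
For $\delta\in(0,1/2)$ there is $A=A(\delta)$ with the following property. If $m\ge A$, $n\ge Am$ and $x_1,\dots,x_n\in\SSS^d$, then there is $Q\subseteq[n]$ with $|Q|=m$ such that, for every $Q'\subseteq Q$ with $|Q'|\le m/2$, some $w\in\SSS^d$ satisfies
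\[
\ip{x_i}w\ge\sqrt{2(1-\delta)^3/m}\qquad\text{for all }i\in Q'.
\]
\end{lemma}

\begin{proof}
Let $X$ have columns $x_1,\dots,x_n$. Let $H$ be spanned by the eigenvectors of $XX^T$ with eigenvalue larger than $\delta^2n/(2m)$. As $XX^T$ has trace $n$, we have $\dim H\le2m/\delta^2$. The matrix $X':=P_{H^\perp}X$ satisfies $\|X'\|^2\le\delta^2n/(2m)$.

\emph{Case 1: $\|X'\|_F^2\ge(1-\delta)n$.} Lemma~\ref{lem:RI} gives a set $Q$ of size $m$ such that $\|Xc\|^2\ge\|X'c\|^2\ge(1-\delta)^3\|c\|^2$ for $c$ supported on $Q$. Hence every convex combination of at most $m/2$ of the points $x_i$, $i\in Q$, has squared norm at least $2(1-\delta)^3/m$. For nonempty $Q'$, take for $w$ the direction of the shortest vector in the convex hull of $\{x_i:i\in Q'\}$.

\emph{Case 2: $\|X'\|_F^2<(1-\delta)n$.} Then $\|P_Hx_i\|^2\ge\delta/2$ for at least $\delta n/2$ indices $i$. Fix such an index. Let $g$ be a standard Gaussian vector in $H$, let $g_1$ be its coordinate in the direction of $P_Hx_i$, and let $g'$ be its component orthogonal to this direction. By independence and Markov's inequality, the event
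\[
6\delta^{-3/2}\le g_1\le6\delta^{-3/2}+1,\qquad\|g'\|^2\le4m/\delta^2
\]
has probability at least some $p(\delta)>0$. On this event $\|g\|\le3\sqrt m/\delta$ if $A$ is large, and hence $\ip{x_i}{g/\|g\|}\ge\sqrt{2/m}$. By averaging, some unit vector $w$ satisfies $\ip{x_i}w\ge\sqrt{2/m}$ for at least $p(\delta)\delta n/2$ indices. For large $A$ this number is at least $m$, and we let $Q$ consist of $m$ of these indices.
\end{proof}

\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:B}]
We may assume that $\delta$ is small. Put $m:=n-d$, so that $m\ge A$ and $n\ge Am$. Given $n$ points, choose $Q$ by Lemma~\ref{lem:select}. The $d$ points with indices outside $Q$ are orthogonal to some $u\in\SSS^d$. After replacing $u$ by $-u$ if necessary, $Q':=\{i:\ip{x_i}u>0\}\subseteq Q$ has at most $m/2$ elements. Take the corresponding $w$ and put $t:=\sqrt{2(1-\delta)^3/m}$. The slice $C(u,0)\cap C(-w,-t)$ is empty, and by \eqref{eq:cap} its measure is at least $1/2-\exp(-(1-\delta)^3d/m)$. It remains to replace $\delta$ by $\delta/3$.
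\end{proof}

\subsubsection{A quantitative form of Gale's lemma}

The upper bound on the dispersion rests on the following construction.

\begin{proposition}\label{prop:gale}
For every $\delta\in(0,1)$ there is $R_0=R_0(\delta)$ such that the following holds. Let $m\ge\sqrt d$ be an integer with $R:=d/m\ge R_0$. Then there is a set $\mathcal X\subseteq\SSS^d$ of at most $d+m$ points such that, for every $u\in\SSS^d$,
\begin{itemize}
\item[(i)] $\sum_{x\in\mathcal X}\ip xu^2\le1+\delta$;
\item[(ii)] more than $(1-\delta)m/2$ points $x\in\mathcal X$ satisfy $\ip xu\ge\exp(-\log^{10}R)/\sqrt d$.
\end{itemize}
\end{proposition}

We first fix the notation for its proof. Throughout, $R$ is sufficiently large in terms of $\delta$. Note that $R\le\sqrt d\le m$. Let $n$ be the even one of the numbers $d+m-1$ and $d+m$, so that $R^2\le n\le2d$. Put
\[
r:=2\lceil\log^2R\rceil,\qquad K:=(2r)!\,(2R^2)^{2r^2}=\exp(O(\log^5R)),\qquad\lambda:=\exp(-\log^6R).
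\]

We call the sets $\{2i-1,2i\}\subseteq[n]$ \emph{pairs}. Starting with $[n]$, split each interval repeatedly into two intervals, its children, which are unions of pairs and are as equal in size as possible. After $a$ rounds, all sizes differ from $n2^{-a}$ by less than $2$. The intervals of the first round with $n2^{-a}\le R^{3/2}$ are called \emph{blocks} and form generation $0$. There are at most $4m/\sqrt R$ blocks, and each has between $r$ and $R^2$ elements. We stop at the first generation $h$ in which all intervals have at most $r$ elements. Thus $h=O(\log R)$.

Let $I$ be an interval of generation less than $h$, and let $t$ be the half-integer separating its children. For $0\le\nu\le r$, let $W_\nu(I)$ be the space of functions on $\R$ with basis
\begin{equation}\label{eq:basis}
(2x-2t)^i\quad(0\le i<r),\qquad(2x-2t)^i\,\one_{\{x>t\}}\quad(r-\nu\le i<r).
\end{equation}
Its elements consist of two polynomial pieces of degree less than $r$ whose Taylor coefficients at $t$ agree in the orders $0,\dots,r-\nu-1$. We call these coefficients \emph{shared}. The dimension of $W_\nu(I)$ is $r+\nu$. The next lemma is a zero count for splines in the spirit of Schoenberg and Whitney \cite{SW}.

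\begin{lemma}\label{lem:spline}
Let $J$ be a child of $I$, let $T$ be a union of pairs with $|T\cap J|<r\le|T\cap I|$, and let $y\in J\setminus T$. Then there are $\nu\in\{1,\dots,r-1\}$ and $Z\subseteq T\cap I$ with $|Z|<2r$ such that:
\begin{itemize}
\item[(a)] for each $x\in I$ there are numbers $c_z\in[-K,K]$ with $g(x)=\sum_{z\in Z\cup\{y\}}c_zg(z)$ for all $g\in W_\nu(I)$;
\item[(b)] some $f\in W_\nu(I)$ satisfies $0\le f\le K$ on $I$, $f=0$ on $T\cap I$, and $f\ge1/K$ on $J\setminus T$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J'$ be the other child of $I$. Let $Z$ consist of $T\cap J$ and of $\min\{r,|T\cap J'|\}$ elements of $T\cap J'$. Since $r$ and $|T\cap J|$ are even, $r\le|Z|\le2r-2$. Put $\nu:=|Z|+1-r$. We claim that every nonzero $f\in W_\nu(I)$ vanishing on $Z$ vanishes on $T\cap I$, has no zero in $J\setminus T$, and does not take both signs on $I$.

Suppose first that $|Z\cap J'|=r$. Then the piece of $f$ on the side of $J'$ is zero. The other piece is therefore $(x-t)^{r-\nu}$ times a nonzero polynomial of degree at most $\nu-1=|T\cap J|$. This polynomial is a multiple of $\prod_{z\in T\cap J}(x-z)$, and the claim follows because $T$ is a union of pairs.

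Otherwise $Z=T\cap I$, and each child contains at most $r-1$, hence at least $\nu$, points of $Z$. If all shared coefficients were zero, each piece would be $(x-t)^{r-\nu}$ times a polynomial of degree less than $\nu$ with $\nu$ zeros, so $f=0$. Thus there is a lowest order $a$ of a nonzero shared coefficient. We apply Descartes' rule of signs to the right piece on $(t,\infty)$ and to the left piece on $(-\infty,t)$. For the left piece, the coefficient of order $i$ is multiplied by $(-1)^i$. Two consecutive nonzero shared coefficients, of orders $i<i'$, contribute one sign change in total if $i'-i$ is odd, and at most two if $i'-i$ is even. In both cases they contribute at most $i'-i$. The remaining coefficients contribute at most $\nu$ sign changes on each side. So $f$ has at most
\[
(r-\nu-1-a)+2\nu=|Z|-a
\]
zeros in $\R\setminus\{t\}$, counted with multiplicity. It follows that $a=0$, so $f$ is continuous and nonzero at $t$, and that the zeros of $f$ are simple and form the set $Z$. Since $Z$ is a union of pairs, the claim follows again.

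By the claim, an element of $W_\nu(I)$ vanishing on $Z\cup\{y\}$ is zero. As $\dim W_\nu(I)=|Z|+1$, interpolation on $Z\cup\{y\}$ is uniquely solvable. On $I$, the functions \eqref{eq:basis} take integer values of modulus at most $(2R^2)^r$. By Cramer's rule, the value of each Lagrange basis function at a point of $I$ is a quotient of two integers of modulus at most $K$. This gives (a). For (b), take the Lagrange basis function belonging to $y$ and use the claim.
\end{proof}

We regard vectors in $\R^n$ as functions on $[n]$. For $0\le\ell<h$ and $0\le\nu\le r$, let $U_{\ell r+\nu}$ consist of the functions that agree with an element of $W_\nu(I)$ on each interval $I$ of generation $\ell$. This is consistent, since $U_{\ell r}$ is in either description the space of functions that are polynomials of degree less than $r$ on each interval of generation $\ell$. We have $U_0\subseteq U_1\subseteq\dots\subseteq U_{hr}=\R^n$. With $U_{-1}:=\{0\}$, define
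\[
\Lambda:=\sum_{j=0}^{hr}\lambda^j\,(P_{U_j}-P_{U_{j-1}}).
\]
This operator is symmetric and invertible, it commutes with multiplication by the indicator function of any block, and
\begin{equation}\label{eq:Lambda}
\|\Lambda z\|\le\lambda^{j+1}\|z\|\quad(z\perp U_j),\qquad\|\Lambda^{-1}f\|\le\lambda^{-j}\|f\|\quad(f\in U_j).
\end{equation}
The next lemma shows that $\Lambda$ maps the vectors which are positive only on a given set $S$ into a narrow cone around a subspace of dimension about $2|S|$. We write $\R^Y$ for the space of vectors supported on $Y$.

\begin{lemma}\label{lem:cone}
For every $S\subseteq[n]$ there is $Y=Y(S)\subseteq[n]$ with
$|Y|\le(1+2h/r)(2|S|+4rm/\sqrt R)$
such that, for all $z\in\R^n$,
\[
\dist(\Lambda z,\Lambda\R^Y)\le\sqrt\lambda\,\big(\|\Lambda z\|+\|z^+\one_{[n]\setminus S}\|\big).
\]
\end{lemma}

\begin{proof}
Let $T$ consist of the pairs meeting $S$ and of the first $r$ elements of each block. Then $|T|\le2|S|+4rm/\sqrt R$. Call an interval of generation $0,\dots,h$ \emph{heavy} if it contains at least $r$ elements of $T$, and \emph{light} otherwise. Let $\mathcal J$ be the family of light intervals that have a heavy parent and are not contained in $T$. Blocks are heavy, and an interval of generation $h$ that is not contained in $T$ is light. Hence the sets $J\setminus T$, $J\in\mathcal J$, partition $[n]\setminus T$. Each generation has at most $|T|/r$ heavy intervals, so $|\mathcal J|\le2h|T|/r$. Choose $y_J\in J\setminus T$ and put $Y:=T\cup\{y_J:J\in\mathcal J\}$. This set has the stated size.

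Fix a block $B$ and put
\[
\sigma_B:=\|(\Lambda z)\one_B\|+\|z^+\one_{B\setminus S}\|.
\]
Let $J\in\mathcal J$ be contained in $B$, with parent $I$ of generation $\ell$. Apply Lemma~\ref{lem:spline} with $y=y_J$, and put $j:=\ell r+\nu$ and $z_J:=z\one_{J\setminus T}$. By part (a), for each $x\in J\setminus T$ the vector $e_x$ differs from an element of $\R^{Y\cap B}$ by a vector of norm at most $3rK$ that is orthogonal to $U_j$. By \eqref{eq:Lambda},
\[
\dist(\Lambda z_J,\Lambda\R^{Y\cap B})\le3rK\lambda^{j+1}\|z_J\|_1 .
\]
Restrict the function $f$ from part (b) to $I$ and extend it by zero. It then lies in $U_j$, vanishes on $S$, and has norm at most $KR$. Using $\ip fz=\ip{\Lambda^{-1}f}{\Lambda z}$ and \eqref{eq:Lambda}, we get
\[
\|z_J\|_1\le K\sum_xf(x)|z_x|=K\big(2\ip f{z^+}-\ip fz\big)\le2K^2R\,\lambda^{-j}\sigma_B .
\]
The block $B$ contains at most $R^2$ members of $\mathcal J$, and $z\one_{T\cap B}\in\R^{Y\cap B}$. Therefore
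\[
\dist\big((\Lambda z)\one_B,\Lambda\R^{Y\cap B}\big)\le6rK^3R^3\lambda\,\sigma_B\le\sqrt\lambda\,\sigma_B .
\]
Taking the $\ell_2$-norm over all blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gale}]
Put $M:=n-d-1\in\{m-2,m-1\}$, $k:=\lfloor(1-\delta)m/2\rfloor$ and $\tau:=\exp(-\log^2R)$. Then $n/M\le3R$. Since $h/r$ and $r/\sqrt R$ tend to zero as $R\to\infty$, we have $|Y(S)|\le(1-\delta/2)M$ whenever $|S|=k$. Choose a generation $\ell$ whose intervals have between $r^3$ and $3r^3$ elements, and put $U:=U_{\ell r}$. Then $\dim U\ge n/(3r^2)\ge4M$.

\emph{Step 1: a random matrix.} We claim that there is an $M\times n$ matrix $G$ such that
\begin{itemize}
\item[(G1)] $\|G\|\le3\sqrt n$;
\item[(G2)] every $b\in\R^M$ equals $Gv$ for some $v\in U$ with $\|v\|\le2\|b\|/\sqrt M$;
\item[(G3)] $\|Gv\|\ge\tau\sqrt n\,\|v\|$ whenever $v\in\Lambda\R^{Y(S)}$ and $|S|=k$.
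\end{itemize}
Let $G$ have independent standard Gaussian entries. For an $M\times n'$ Gaussian matrix with $n'\ge M$, the largest singular value exceeds $\sqrt{n'}+\sqrt M+t$ with probability at most $e^{-t^2/2}$, and the smallest is below $\sqrt{n'}-\sqrt M-t$ with probability at most $e^{-t^2/2}$, see \cite[Theorem II.13]{DS}. Applied to $G$ and to its restriction to $U$, this shows that (G1) and (G2) each fail with probability at most $e^{-M/8}$.

For a fixed unit vector $v$, bounding the Gaussian density by its maximum gives
\[
\Pro\big(\|Gv\|\le4\tau\sqrt n\big)\le\big(4\tau\sqrt{en/M}\big)^M\le(R\tau)^M .
\]
There are at most $(en/M)^M\le(9R)^M$ sets $S$ of size $k$. For each of them, the unit sphere of $\Lambda\R^{Y(S)}$ has a $\tau$-net with at most $(3/\tau)^{(1-\delta/2)M}$ elements. So, outside an event of probability at most $(27R^2\tau^{\delta/2})^M$, all points $v$ of these nets satisfy $\|Gv\|>4\tau\sqrt n$. Together with (G1), this implies (G3). The failure probabilities add up to less than $1$ for large $R$, which proves the claim.

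By (G2), the space $E:=\ker(G\Lambda)$ has dimension $n-M=d+1$.

\emph{Step 2: vectors in $E$ have many positive coordinates.} Let $z\in E$ be a unit vector and let $S$ be the set of indices of its $k$ largest coordinates. Let $v$ be the point of $\Lambda\R^{Y(S)}$ nearest to $\Lambda z$. By (G3) and (G1),
\[
\tau\sqrt n\,\|v\|\le\|G(v-\Lambda z)\|\le3\sqrt n\,\|v-\Lambda z\| .
\]
Hence, by Lemma~\ref{lem:cone} and since $4\sqrt\lambda/\tau\le1/2$,
\[
\|\Lambda z\|\le\frac4\tau\,\|v-\Lambda z\|\le\frac12\big(\|\Lambda z\|+\|z^+\one_{[n]\setminus S}\|\big).
\]
Thus $\|z^+\one_{[n]\setminus S}\|\ge\|\Lambda z\|\ge\lambda^{hr}=\exp(-O(\log^9R))$. By the choice of $S$, at least $k+1$ coordinates of $z$ are at least
\begin{equation}\label{eq:margin}
\lambda^{hr}/\sqrt n\ge\exp(-\log^{10}R)/\sqrt d .
\end{equation}

\emph{Step 3: each $e_i$ is close to $E$.} Consider a polynomial of degree less than $r$ with supremum norm $1$ on a real interval of length at least $r^3-1$. By Markov's inequality for the derivative, its modulus is at least $1/2$ on a subinterval of length $(r^3-1)/(4r^2)$, and this subinterval contains at least $r/5$ integers. Hence $f(i)^2\le20\|f\|^2/r$ for all $f\in U$ and $i\in[n]$. Equivalently, $\|P_Ue_i\|^2\le20/r$.

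By (G1) and \eqref{eq:Lambda}, the vector $b:=G\Lambda(e_i-P_Ue_i)$ has norm at most $3\sqrt n\,\lambda^{\ell r+1}$. Take $v\in U$ as in (G2). Then $e_i-P_Ue_i-\Lambda^{-1}v\in E$, and \eqref{eq:Lambda} gives $\|\Lambda^{-1}v\|\le6\sqrt{3R}\,\lambda$. Therefore
\[
\dist(e_i,E)\le\sqrt{20/r}+6\sqrt{3R}\,\lambda,
\]
and $\|P_Ee_i\|^2\ge1/(1+\delta)$ for large $R$.

Now identify $E$ with $\R^{d+1}$ and put $x_i:=P_Ee_i/\|P_Ee_i\|$. For a unit vector $z\in E$ we have $\ip{x_i}z=z_i/\|P_Ee_i\|$. So Step 3 gives $\sum_i\ip{x_i}z^2\le1+\delta<2$, which also shows that the $x_i$ are distinct. Thus $\mathcal X:=\{x_1,\dots,x_n\}$ satisfies (i), and (ii) follows from \eqref{eq:margin}.
\end{proof}

\subsubsection{The upper bound on the dispersion in Theorem~\ref{thm:B}}

\begin{proof}[Proof of the first inequality in Theorem~\ref{thm:B}]
Let $\delta$ be small and let $A$ be large in terms of $\delta$. Constants in the $O$-notation are absolute. Put $m:=n-d$ and $R:=d/m\ge A$. The polygon $\mathcal Q$ of Lemma~\ref{lem:polygon} has $q\le\delta m$ vertices. Let $\mathcal X$ be given by Proposition~\ref{prop:gale} with $m-q$ in place of $m$. Then $\mathcal Q\cup\mathcal X$ has at most $n$ points. Put
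\[
a:=e^{-\delta R}/\sqrt d,\qquad k:=(1-\delta)^2m/2 .
\]
Since $\log^{10}(2R)\le\delta R$, for every $u\in\SSS^d$ more than $k$ points $x\in\mathcal X$ satisfy $\ip xu\ge a$.

Let $L=C(u,s)\cap C(v,t)$, where $s\ge t$, be disjoint from $\mathcal Q\cup\mathcal X$. We claim that there is $z\in\R^{d+1}$ with
\begin{equation}\label{eq:z}
\ip zu\ge a,\qquad\|z\|^2\le\frac{1+\delta}k,\qquad\text{and}\qquad\big(\ip zu\le s\ \text{ or }\ \ip zv\le t\big).
\end{equation}
If $s\ge a$, take $z:=au$. If $s<a$, every $x\in\mathcal X$ with $\ip xu\ge a$ satisfies $\ip xv\le t$, and we let $z$ be the mean of these points. The bound on $\|z\|$ then follows from (i) and the Cauchy--Schwarz inequality.

Take a two-dimensional subspace containing $u$ and $v$, and in it the open disc of radius $a$ around the projection of $z$. By \eqref{eq:z}, every point $\xi$ of this disc satisfies $\ip\xi u>0$, and on at least half of the disc we have $\ip\xi u\le s$ or $\ip\xi v\le t$. Points of the sphere that project into this half belong to $C(u,0)\setminus L$. Moreover, since $a\le\delta/\sqrt m$, on the disc we have $\|\xi\|^2\le(1+O(\delta))\,2/m$. As $m\ge A$ is large, \eqref{eq:two} yields
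\[
\pi_d\big(C(u,0)\setminus L\big)\ge\frac{\pi a^2}2\cdot\frac{d-1}{2\pi}\cdot e^{-(1+O(\delta))R}\ge e^{-(1+O(\delta))R}.
\]
By Lemma~\ref{lem:polygon}, $1/2-\pi_d(L)\ge e^{-(1+O(\delta))R}$. Replacing $\delta$ by a small constant multiple of $\delta$ completes the proof.
\end{proof}

\subsection{The plateau}

\subsubsection{Bang's lemma for submodular functions}

Let $\rho$ be a non-decreasing submodular function on the subsets of $[n]$ with $\rho(\emptyset)=0$. Its polymatroid is the compact set
\[
\Pi:=\Big\{c\in[0,\infty)^n:\sum_{j\in T}c_j\le\rho(T)\text{ for all }T\subseteq[n]\Big\}.
\]
We use a theorem of Edmonds \cite{E}: for each $b\in[0,\infty)^n$, all coordinatewise maximal elements of $\{c\in\Pi:c\le b\}$ have the same coordinate sum.

\begin{lemma}\label{lem:bang}
Let $x_1,\dots,x_n\in\SSS^d$ and $\tau>0$. There is $w\in\R^{d+1}$ with $\|w\|\le\rho([n])$ such that the set $S:=\{j:\ip{x_j}w>\tau\}$ satisfies
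\[
\rho(S\cup\{i\})-\rho(S)<12\tau\qquad\text{whenever }|\ip{x_i}w|\le\tau .
\]
\end{lemma}

\begin{proof}
Choose $c\in\Pi$ maximizing the norm of $w:=\sum_jc_jx_j$. Then $\|w\|\le\rho([n])$. Put $\alpha:=12\tau$ and suppose that the index $i$ violates the assertion. Note that $i\notin S$. We first find $\beta\in\R^n$ with
\begin{equation}\label{eq:beta}
0\le\beta\le c,\qquad\beta=0\text{ on }S,\qquad\sum_j\beta_j\le\alpha,\qquad c-\beta+\alpha e_i\in\Pi .
\end{equation}
If $c_i\ge\alpha$, take $\beta:=\alpha e_i$. Otherwise put $b:=c+(\alpha-c_i)e_i$. The vector $c\one_S+\alpha e_i$ lies in $\Pi$, because for $T\subseteq S$ submodularity gives
\[
\sum_{j\in T}c_j+\alpha\le\rho(T)+\alpha\le\rho(T\cup\{i\}).
\]
Increase this vector to a maximal element $c'$ of $\{z\in\Pi:z\le b\}$. Since $c$ also belongs to this set, Edmonds' theorem gives $\sum_jc'_j\ge\sum_jc_j$. Hence $\beta:=c+\alpha e_i-c'$ satisfies \eqref{eq:beta}.

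Put $v:=\sum_j\beta_jx_j$, so that $\ip vw\le\alpha\tau$. Both $c-\beta$ and $c-\beta+\alpha e_i$ lie in $\Pi$. By maximality, $\|w-v\|\le\|w\|$ and $\|w-v+\alpha x_i\|\le\|w\|$. Expanding the squares gives
\[
\|v\|^2\le2\ip vw\le2\alpha\tau,\qquad\|v-\alpha x_i\|^2\le2\ip{v-\alpha x_i}w\le4\alpha\tau .
\]
Thus $\alpha\le(2+\sqrt2)\sqrt{\alpha\tau}$. This is impossible, since $(2+\sqrt2)^2<12$.
\end{proof}

We apply the lemma to find one small cap that carries some mass of every probability vector in
\[
\Delta:=\Big\{p\in[0,\infty)^n:\sum_ip_i=1,\ \sum_ip_ix_i=0\Big\}.
\]

\begin{lemma}\label{lem:mass}
Let $n\ge75$ and $k:=n-d-1\ge1$, and let $x_1,\dots,x_n\in\SSS^d$ span $\R^{d+1}$. Then there is $w\in\SSS^d$ such that
\[
\sum_{i:\,\ip{x_i}w\ge1/(24k)}p_i\ge n^{-6}\qquad\text{for all }p\in\Delta .
\]
\end{lemma}

\begin{proof}
We may assume $\Delta\ne\emptyset$. The space $D:=\{p\in\R^n:\sum_ip_ix_i=0\}$ has dimension $k$. Put $a_i:=P_De_i$, so that $\sum_ia_i\otimes a_i=\id_D$ and $\ip{a_i}p=p_i$ for $p\in D$. Define
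\[
\Sigma_S:=\id_D+(n^{12}-1)\sum_{j\in S}a_j\otimes a_j,\qquad\rho(S):=\log\det\Sigma_S .
\]
For $i\notin S$ we have
\begin{equation}\label{eq:marginal}
\rho(S\cup\{i\})-\rho(S)=\log\big(1+(n^{12}-1)\ip{\Sigma_S^{-1}a_i}{a_i}\big).
\end{equation}
This is non-negative and non-increasing in $S$, so $\rho$ is non-decreasing and submodular. Apply Lemma~\ref{lem:bang} with $\tau:=\frac12\log n$. We obtain $w$ and $S$ with $\|w\|\le12k\log n=24k\tau$.

Suppose that $p\in\Delta$ satisfies $\sum_{j\in S}p_j<n^{-6}$. Then $\ip{\Sigma_Sp}p\le2$. If $|\ip{x_i}w|\le\tau$, then \eqref{eq:marginal} is less than $6\log n$, so $\ip{\Sigma_S^{-1}a_i}{a_i}<n^{-6}$. By the Cauchy--Schwarz inequality,
\[
p_i^2=\ip{a_i}p^2\le\ip{\Sigma_S^{-1}a_i}{a_i}\,\ip{\Sigma_Sp}p<2n^{-6}.
\]
Hence the total mass $\sigma$ that $p$ gives to $\{i:\ip{x_i}w\ge-\tau\}$ is less than $3n^{-2}$. On the other hand,
\[
0=\sum_ip_i\ip{x_i}w\le-\tau(1-\sigma)+24k\tau\sigma,
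\]
so $\sigma\ge1/(25n)$. This is impossible for $n\ge75$.

Thus every $p\in\Delta$ has mass at least $n^{-6}$ on $S$. In particular $w\ne0$, and $w/\|w\|$ has the required property.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:A}}

\begin{proposition}\label{prop:half}
There is an absolute constant $c_1>0$ such that $\disp^*(n,d)\ge1/2$ whenever $d\ge2$ and $n\le d+1+c_1\sqrt{d/\log d}$.
\end{proposition}

\begin{proof}
By \eqref{eq:stair} we may assume $k:=n-d-1\ge1$. For small $c_1$ this forces $d\ge75$ and $n\le2d$. Let $x_1,\dots,x_n\in\SSS^d$. If they do not span $\R^{d+1}$, there is an empty open hemisphere. Otherwise take $w$ from Lemma~\ref{lem:mass} and put
\[
t:=\frac1{48k},\qquad b:=\frac{n^6}t,\qquad\varphi(x):=-1+b\,(\ip xw-t)^+ .
\]
Then $\sum_ip_i\varphi(x_i)\ge-1+btn^{-6}=0$ for all $p\in\Delta$. By Farkas' lemma there is $u\in\R^{d+1}$ with $\ip{x_i}u\le\varphi(x_i)$ for all $i$. Therefore
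\[
L:=\{x\in\SSS^d:\ip xu>\varphi(x)\}=\{x\in\SSS^d:\ip xu>-1,\ \ip x{u-bw}>-1-bt\}
\]
contains none of the points. Each of the two inequalities defines a cap or the whole sphere, and the whole sphere contains a cap of full measure. So $L$ contains a slice of the same measure, and it suffices to show $\pi_d(L)\ge1/2$.

Put $H:=\{x\in\SSS^d:\ip xu>-1\}$ and $s:=\max\{1,\|u\|\}$. The density \eqref{eq:one} is even and non-increasing on $[0,1]$, so
\[
\pi_d(H)\ge\frac12+\frac1{2s}.
\]
Every $x\in H\setminus L$ satisfies $\ip xw>t$ and $|\ip xu|\le b$. In the unit disc of a two-dimensional subspace containing $u$ and $w$, these conditions define a set of area at most $4b/s$. On this set the density \eqref{eq:two} is at most $d\,e^{-(d-3)t^2/2}$. Consequently
\[
\pi_d(L)\ge\frac12+\frac1{2s}\Big(1-8bd\,e^{-(d-3)t^2/2}\Big).
\]
Here $b\le48(2d)^7$ and $(d-3)t^2/2\ge(96c_1)^{-2}\log d$. Hence the bracket is non-negative if $c_1$ is small enough.
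\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Since $\sin(\pi/(2n))\ge1/n$, Theorem~\ref{thm:C} and \eqref{eq:cap} give
\begin{equation}\label{eq:few}
\disp^*(n,d)\ge1-2e^{-d/(2n^2)}.
\end{equation}
For $n\le\frac12\sqrt d$ this is at least $1-2e^{-2}>1/2$. The second case follows from Lemma~\ref{lem:polygon} and Proposition~\ref{prop:half}.

For the third case, let $A:=A(1/2)$ be as in Theorem~\ref{thm:B}. For all but finitely many $d$, that theorem applies to $n=d+\lceil A\sqrt d\rceil$ and gives $\disp^*(n,d)<1/2$. Monotonicity covers all larger $n$. The remaining dimensions are handled by enlarging $c_2$, since $\disp^*(n,d)\to0$ as $n\to\infty$ by \cite[Theorem 1.11]{LSS}.
\end{proof}

\subsubsection{The inverse of the minimal dispersion -- Proof of Remark~\ref{rem:A}}

The bounds for $\varepsilon>1/2$ follow from \eqref{eq:few} and Lemma~\ref{lem:polygon}. Those for $\varepsilon=1/2$ follow from Proposition~\ref{prop:half} and Theorem~\ref{thm:A}.

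For the last statement, fix $\delta\in(0,1)$ and then $\eta$ with $\log(1/\eta)\ge4A(\delta)$. For large $d$, Theorem~\ref{thm:B} applies to both
\[
n_-:=d+\Big\lfloor\frac{(1-\delta)d}{\log(1/\eta)}\Big\rfloor\qquad\text{and}\qquad n_+:=d+\Big\lceil\frac{(1+2\delta)d}{\log(1/\eta)}\Big\rceil .
\]
It gives $\disp^*(n_-,d)\ge1/2-\eta>\disp^*(n_+,d)$. Hence $n_-<N(1/2-\eta,d)\le n_+$, and the claim follows because $\delta$ was arbitrary. \qed

\begin{thebibliography}{99}
\small

\bibitem{A} G.~Ambrus, A generalization of Bang's lemma, arXiv:2201.08823.

\bibitem{B} Th.~Bang, A solution of the ``plank problem'', \emph{Proc. Amer. Math. Soc.} 2 (1951), 990--993.

\bibitem{BCDH} R.~G.~Baraniuk, V.~Cevher, M.~F.~Duarte, and C.~Hegde, Model-based compressive sensing, \emph{IEEE Trans. Inform. Theory} 56 (2010), 1982--2001.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, Local operator theory, random matrices and Banach spaces, in: \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

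\bibitem{DT} D.~L.~Donoho and J.~Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, \emph{J. Amer. Math. Soc.} 22 (2009), 1--53.

\bibitem{E} J.~Edmonds, Submodular functions, matroids, and certain polyhedra, in: \emph{Combinatorial Structures and their Applications}, Gordon and Breach, 1970, 69--87.

\bibitem{G} D.~Gale, Neighboring vertices on a convex polyhedron, in: \emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956, 255--263.

\bibitem{JP} Z.~Jiang and A.~Polyanskii, Proof of L\'aszl\'o Fejes T\'oth's zone conjecture, \emph{Geom. Funct. Anal.} 27 (2017), 1367--1377.

\bibitem{K} V.~Kadets, Coverings by convex bodies and inscribed balls, \emph{Proc. Amer. Math. Soc.} 133 (2005), 1491--1496.

\bibitem{LSS} A.~E.~Litvak, M.~Sonnleitner, and T.~Szczepanski, Minimal dispersion on the sphere, arXiv:2505.10929.

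\bibitem{M} K.~MacKay, Minimal dispersion of large volume boxes in the cube, \emph{J. Complexity} 72 (2022).

\bibitem{PR} J.~Prochno and D.~Rudolf, The minimal spherical dispersion, arXiv:2103.11701.

\bibitem{RT} G.~Rote and R.~F.~Tichy, Spherical dispersion with an application to polygonal approximation of curves, \emph{Anz. \"Osterreich. Akad. Wiss. Math.-Natur. Kl.} 132 (1995), 3--10.

\bibitem{SW} I.~J.~Schoenberg and A.~Whitney, On P\'olya frequency functions III, \emph{Trans. Amer. Math. Soc.} 74 (1953), 246--259.

\bibitem{S} J.~Sosnovec, A note on minimal dispersion of point sets in the unit cube, \emph{European J. Combin.} 69 (2018), 255--259.

\bibitem{SS} D.~A.~Spielman and N.~Srivastava, An elementary proof of the restricted invertibility theorem, \emph{Israel J. Math.} 190 (2012), 83--91; arXiv:0911.1114.

\bibitem{T} T.~Tkocz, An upper bound for spherical caps, \emph{Amer. Math. Monthly} 119 (2012), 606--607.

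\end{thebibliography}

\end{document}
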